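# ZERO-FORCING ON EVERY PRIOR SET WITH ONE GAUSSIAN WAVEFORM, UP TO HALF THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A receiver that knows where targets may occur can remove all interference among those locations with an oblique projector, at a price in SNR. This paper bounds the worst-case price when the waveform is complex Gaussian noise, fixed before the prior is known. Consider the Gabor sensing matrix over any finite abelian group of large order $n$, and fix $\delta>0$. With high probability, every set of at most $(1/2-\delta)n$ columns can be zero-forced with a loss of $O_\delta(\log^2 n)$ dB. The proof also covers subsampled random convolution with a waveform of length $L$, where the bound is $O_\delta(\log^2(nL))$ dB. Both the loss and the range are close to the best possible in this generality. Over the group $\mathbb Z_2^d$, a Gaussian waveform does lose order $\log^2 n$ dB, and for $d\ge4$ one fixed set of $9n/16+1$ columns is linearly dependent for every waveform.

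***Index Terms***— oblique projection, mismatched filter, Gabor system, spark, smallest singular value

## 1. INTRODUCTION

A mismatched filter gives up SNR in exchange for lower sidelobes [1]. Chi and Calderbank [2] carried this idea from radar to sparse recovery. They keep the sensing matrix fixed and correlate with a second matrix, the oblique operator, which is chosen using prior knowledge of the signal. One of their motivating examples is passive radar, where the receiver does not control the waveform. This raises a basic question. Suppose a noise-like waveform is fixed first, and the set of possible target cells is revealed afterwards. How large can that set be, and how much SNR does it cost to remove the interference completely?

The answer depends on the smallest singular values of all submatrices of the $n\times n^2$ Gabor matrix, and two kinds of results are known. The first is algebraic. Over a cyclic group, every $n$ columns are independent for almost every waveform [3, 4]. This fact underlies operator identification with unknown support [5, 6], but it gives no useful bound on the SNR loss, and it fails for every non-cyclic group [7]. The second kind is probabilistic. A random waveform gives a constant loss on one fixed set of size $cn/\log n$ [8], and on all sets of size $cn/\log^4 n$ at once [9]. Such restricted isometry bounds cannot reach sets of size proportional to $n$. Sets of that size can be handled when the matrix has independent Gaussian entries [10], but a Gabor matrix contains only $n$ independent random variables.

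This paper reaches linear size. For large $n$ and a complex Gaussian waveform, Theorem 1 shows that with high probability all sets of at most $(1/2-\delta)n$ columns have smallest singular value at least $\exp(-C_\delta\log^2 n)$. The group is arbitrary. It follows that almost every waveform makes every $\lceil n/2\rceil$ columns independent. Theorems 7 and 8 show that over $\mathbb Z_2^d$ the order $\log^2 n$ is attained and the fraction $1/2$ cannot be raised above $9/16$.

The proof balances the size of a net against a small-ball probability, as in [11]. It uses the incoherence of unitary bases with low-rank tangent spaces, as in [12], and Maurey's empirical method, as in [13]. The new ingredient is a multiscale description of sparse operators in which each singular direction and each support location is charged only at the scales where it first appears.

Section 2 sets up the model. Section 3 states and proves the main result. Section 4 gives the two examples that limit it, and Section 5 concludes.

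## 2. FRAMEWORK

We observe
$$z=X\beta+\eta\in\mathbb C^n,\qquad X=[x_1,\dots,x_p],\qquad x_i=A_ig. \tag{1}$$
Here $g\sim\mathcal{CN}(0,I_L)$ is the waveform, $\eta$ is noise, and $A_1,\dots,A_p$ are fixed $n\times L$ matrices. We call the family *flat* if
$$A_iA_i^H=\tfrac1n I,\qquad \operatorname{tr}(A_i^HA_j)=0\quad(i\ne j). \tag{2}$$
After scaling by $n^{-1/2}$, each of the following is flat:

- the $n^2$ time-frequency shifts on a finite abelian group of order $n$, which give the Gabor matrix;
- integer delays of a long waveform, observed on $n$ consecutive samples and modulated by the $n$ DFT frequencies;
- the $L$ cyclic shifts, restricted to any fixed set of $n$ rows.

Put $D=nL$ and $\ell=\log D$. By (2), $L\ge n$ and $p\le D$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The operator $H=\sum_i\beta_iA_i$ satisfies
$$X\beta=Hg,\qquad \|H\|_F=\|\beta\|_2 .$$

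Given a prior set $\Omega\subset\{1,\dots,p\}$, an oblique operator $Y$ consists of unit vectors $y_i$, $i\in\Omega$. Following [2], its gain and its interference are
$$\alpha_\Omega=\min_{i\in\Omega}\frac{|y_i^Hx_i|}{\|x_i\|_2},\qquad \mu_\Omega=\max_{i\ne j\in\Omega}\frac{|y_i^Hx_j|}{\|x_j\|_2}.$$
Zero-forcing means $\mu_\Omega=0$. The SNR loss is $-20\log_{10}\alpha_\Omega$ dB.

We use three standard facts.

**(F1)** [14, Thm. 4.1.1] If $B_i$ are $n\times L$ matrices and $\xi_i$ are independent real standard Gaussians or random signs, then
$$\mathbb E\Big\|\sum_i\xi_iB_i\Big\|\le\Big(2\log(n+L)\sum_i\|B_i\|^2\Big)^{1/2}.$$

**(F2)** (Dual Sudakov inequality [15, (3.15)].) Let $\|\cdot\|'$ be a norm on a real Euclidean space with standard Gaussian vector $\Gamma$. The Euclidean unit ball is covered by at most $\exp(c(\mathbb E\|\Gamma\|'/u)^2)$ balls of radius $u$ in that norm, where $c$ is absolute.

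**(F3)** A ball of radius $t$ in $\mathbb C^v$ splits into at most $(1+4/\kappa)^{2v}$ sets of diameter at most $\kappa t$.

## 3. KNOWLEDGE-ENHANCED ZERO-FORCING

**Theorem 1.** *For every $\delta\in(0,1/2)$ there are constants $C$ and $n_0$, depending only on $\delta$, with the following property. Let the family be flat, $n\ge n_0$ and $k\le(1/2-\delta)n$. With probability at least $1-1/n$, every $k$-sparse $\beta\in\mathbb C^p$ satisfies*
$$e^{-C\ell^2}\|\beta\|_2\le\|X\beta\|_2\le D\|\beta\|_2. \tag{3}$$

The proof occupies Sections 3.1–3.3. We first give two consequences.

**Corollary 2.** *Suppose (3) holds.*

*(i) Every $\Omega$ with $|\Omega|\le k$ has an oblique operator with $\mu_\Omega=0$ and $\alpha_\Omega\ge e^{-(C+1)\ell^2}$.*

*(ii) Suppose $\beta$ has at most $s$ nonzero entries outside $\Omega$, and $|\Omega|+2s\le k$. Any least-squares fit $\hat\beta$ to $z$ over such vectors satisfies $\|\hat\beta-\beta\|_2\le2e^{C\ell^2}\|\eta\|_2$.*

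*Proof:* For (i), take $y_i$ along the component of $x_i$ orthogonal to the other columns in $\Omega$. By (3) this component has norm at least $e^{-C\ell^2}$, and $\|x_i\|_2\le D$. For (ii), $\hat\beta-\beta$ is $k$-sparse and $\|X(\hat\beta-\beta)\|_2\le2\|\eta\|_2$. □

**Corollary 3.** *For any flat family, with any $n$, almost every $g$ makes every set of at most $\lceil n/2\rceil$ columns of $X$ independent.*

*Proof:* Suppose a set $\Omega$ of size $v\le\lceil n/2\rceil$ is dependent with positive probability. Minors are polynomials in $g$, so it is dependent for every $g$.

Let $\Lambda$ be the diagonal matrix of the $J$th roots of unity. The matrices $J^{-1/2}A_i\otimes\Lambda^a$, for $i\in\Omega$ and $0\le a<J$, form a flat family with $nJ$ rows. They span the block diagonal matrices whose $J$ blocks lie in the span of $\{A_i\}_{i\in\Omega}$. Their sensing matrix therefore always has rank at most $(v-1)J$, so any $(v-1)J+1$ of its columns are dependent. For $J\ge4$ this number is at most $(\frac12-\frac1{4n})nJ$. Taking $J$ large contradicts Theorem 1. □

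**Discussions:** The lower bound in (3) loses only a factor of two when $g$ moves by at most $e^{-C\ell^2}/2$. Hence $O_\delta(\ell^2)$ bits per waveform sample suffice.

The fraction $1/2$ comes from a dimension count. A fixed operator of rank $R$ has $\|Hg\|_2\le t$ with probability about $t^{2R}$. The $k$-sparse operators of rank $R$ form a set of complex dimension at most $2Rk/n$, so a $t$-net has about $t^{-4Rk/n}$ points. The product is small when $k<n/2$. The difficulty is that both the rank and the support depend on the accuracy $t$.

### 3.1. The rank profile of a sparse operator

Let $\epsilon=\delta/2$. Choose $W$ so that
$$\epsilon W=\max\{C_1,\log(65/\epsilon)\}, \tag{4}$$
where $C_1$ is the absolute constant in (9) below. Set
$$\gamma=e^{-W},\qquad \kappa=\epsilon\gamma/16,\qquad t_j=2\gamma^j,\qquad m=\lceil\ell\rceil .$$
Then $W\ge2$, $2\gamma^2\le\kappa$ and $\gamma^m\le D^{-2}$. Throughout, $n$ is large in terms of $\epsilon$.

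Let $\mathcal S$ be the set of operators $H=\sum_i\beta_iA_i$ with $\beta$ a $k$-sparse unit vector. Let $s_1\ge\dots\ge s_n$ be the singular values of $H\in\mathcal S$. Define its rank at accuracy $t_j$ by
$$R_j=\min\Big\{R\ge0:\sum_{i>R}s_i^2\le t_j^2\Big\}.$$
Thus $R_0=0$ and $1\le R_1\le R_2\le\dots\le n$. Put $q_0=0$ and $q_j=t_j^2/s_{R_j}^2$ for $j\ge1$. The quantities
$$r_j=R_{j+2}-R_j+q_j>0,\qquad \Delta_j=\#\{i:\ t_{j+m}<|\beta_i|\le t_j\}$$
count the singular directions and the support locations that emerge near scale $t_j$.

**Lemma 4.** *For $j\ge1$ we have $s_{R_j}\ge t_j/\sqrt n$ and $\sum_{i<j}r_i\le10R_{j+1}$.*

*Proof:* Minimality of $R_j$ gives $\sum_{i\ge R_j}s_i^2>t_j^2$, which proves the first claim. For $i\ge1$ it also gives
$$(R_{i+1}-R_i+1)s_{R_i}^2>t_i^2-t_{i+1}^2\ge t_i^2/2 .$$
If $R_{i+1}>R_i$, then $q_i\le4(R_{i+1}-R_i)$, and these terms sum to at most $4R_j$.

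If $R_{i+1}=R_i$, then $q_i\le2$. While $R_i$ stays constant, $q_i$ shrinks by the factor $\gamma^2\le1/2$ at each step. Each of the at most $R_j$ values of the rank therefore contributes at most $4$.

Finally, $\sum_{i<j}(R_{i+2}-R_i)\le2R_{j+1}$. □

The next lemma shows that a nearby operator captures the singular directions that have already emerged. It requires no spectral gap.

**Lemma 5.** *Let $H\in\mathcal S$, $t=t_j$, $\|H-H_0\|_F\le t$ and $r\ge r_j(H)$. Put $\tau=t/\sqrt r$. Let $P$ and $Q$ project onto the left and right singular vectors of $H_0$ with singular value above $\tau/2$, and let $N$ be their common rank. Then $N\le R_j+16r$, and*
$$P^\perp HQ^\perp=E_1+E_2,\qquad \|E_1\|_*\le5t\sqrt r,\qquad \|E_2\|_F\le\gamma^2t .$$

*Proof:* The matrix $H_0$ is within Frobenius distance $2t$ of a matrix of rank $R_j$. So at most $4t^2/(\tau/2)^2=16r$ of its singular values beyond index $R_j$ exceed $\tau/2$.

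Let $USV^H$ be the part of $H$ formed by its first $R_j$ singular values. They are all at least $\tau$, because $r\ge q_j$. Since $US=HV$,
$$P^\perp US=P^\perp(H-H_0)V+P^\perp H_0Q^\perp V .$$
Hence
$$\|P^\perp US\|_F\le t+\tfrac\tau2\|Q^\perp V\|_F\le t+\tfrac12\|Q^\perp VS\|_F .$$
The same inequality holds with the left and right sides of $H$ exchanged. Thus $\|P^\perp US\|_F$ and $\|Q^\perp VS\|_F$ are both at most $2t$, and
$$\|P^\perp USV^HQ^\perp\|_*\le\|P^\perp US\|_F\,\|Q^\perp V\|_F\le4t^2/\tau=4t\sqrt r .$$

The part of $H$ with indices $R_j<i\le R_{j+2}$ has nuclear norm at most $t\sqrt{R_{j+2}-R_j}\le t\sqrt r$. These two parts give $E_1$. The remainder has Frobenius norm at most $t_{j+2}=\gamma^2t$. □

### 3.2. Refinement by one scale

Diameters refer to the Frobenius norm unless stated otherwise.

**Lemma 6.** *Every nonempty $\mathcal C\subset\mathcal S$ of diameter at most $t_j$ has a finite partition into sets $\mathcal C'$ of diameter at most $t_{j+1}$. These sets have positive weights $w(\mathcal C')$, of total at most one, such that every $H\in\mathcal C'$ satisfies*
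$$\log\frac1{w(\mathcal C')}\le2(1-\epsilon)WR_{j+1}+C_2\ell\Big[r_j+\frac{\Delta_j}{n}(\ell r_j+R_{j+1})\Big]. \tag{5}$$
*The constant $C_2$ depends only on $\epsilon$.*

*Proof:* Write $t=t_j$ and fix $H_0\in\mathcal C$. Let $K$ be the support of its coefficients. Let $\Pi$ be the orthogonal projection, in the Frobenius inner product, onto the span of $\{A_i\}_{i\in K}$.

First split $\mathcal C$ according to the integer $h=\lceil\ell r_j(H)/\kappa^4\rceil\ge1$. For a given $h$, put
$$r=h\kappa^4/\ell,\qquad \vartheta=t\sqrt{\ell/h}=\kappa^2t/\sqrt r .$$
Take $P$, $Q$ and $N$ from Lemma 5. They depend only on $H_0$ and $h$. The map $\mathcal TZ=Z-P^\perp ZQ^\perp$ is an orthogonal projection, and flatness gives
$$\|\mathcal TA_i\|_F^2\le\|PA_i\|_F^2+\|A_iQ\|_F^2\le2N/n. \tag{6}$$
We now attach three labels to each $H$.

*Label (a): known directions on the known support.* Let $\mathcal U$ be spanned by the eigenvectors of $\Pi\mathcal T\Pi$ with eigenvalue above $1-\epsilon$. By (6), this operator has trace at most $2Nk/n\le(1-4\epsilon)N$. Therefore
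$$\dim\mathcal U\le(1-3\epsilon)N .$$
By (F3), we can record the projection of $H-H_0$ onto $\mathcal U$ up to diameter $\kappa t$ using at most $(1+4/\kappa)^{2\dim\mathcal U}$ labels.

*Label (b): new directions on the known support.* By (F1), a standard Gaussian element of the range of $\Pi$ has expected operator norm at most $\sqrt{2\ell}$. By (F2), we can record $\Pi(H-H_0)$ up to operator-norm diameter $\vartheta$ using at most $e^{8ch}$ labels.

*Label (c): the new support.* Write $\tilde H=H-\Pi H=\sum_{i\notin K}\beta_iA_i$, and define
$$\|Z\|'=\frac{\|Z\|}{\vartheta}+\frac{\|\mathcal TZ\|_F}{\kappa t},\qquad \omega=\frac{h+N/\kappa^2}{nt^2},\qquad \lambda_H=\sum_{i\notin K}\big(|\operatorname{Re}\beta_i|+|\operatorname{Im}\beta_i|\big).$$
Split further according to the integer $\nu=\lfloor256\lambda_H^2\omega\rfloor$. Define $\lambda\ge\lambda_H$ by $256\lambda^2\omega=\nu+1$.

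The matrix $\tilde H$ is the expectation of a random matrix with values in $\{0,\pm\lambda A_i,\pm\mathrm i\lambda A_i\}$. If $\nu\ge1$, let $\hat H$ be the average of $\nu$ independent copies. Symmetrization with (F1), and a variance computation with (6), give
$$\mathbb E\|\hat H-\tilde H\|\le\lambda\sqrt{\frac{8\ell}{\nu n}},\qquad \mathbb E\|\mathcal T(\hat H-\tilde H)\|_F\le\lambda\sqrt{\frac{2N}{\nu n}} .$$
Thus $\mathbb E\|\hat H-\tilde H\|'\le4\lambda\sqrt{\omega/\nu}\le1/2$. If $\nu=0$, the triangle inequality gives $\|\tilde H\|'\le4\lambda\sqrt\omega=1/4$, and we take $\hat H=0$.

In both cases, label $H$ by a possible value of $\hat H$ with $\|\hat H-\tilde H\|'\le1/2$. There are at most $(4p+1)^\nu$ such labels.

*The diameter.* Let $Z$ be the difference of two operators with the same $h$, $\nu$ and labels. Labels (b) and (c) give $\|Z\|\le2\vartheta$. Labels (a) and (c) give
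$$\|\mathcal TZ\|_F\le\|\mathcal T\Pi Z\|_F+\kappa t\le\sqrt{1-\epsilon}\,\|Z\|_F+2\kappa t. \tag{7}$$
By Lemma 5, $Z_\perp=P^\perp ZQ^\perp$ is the sum of a matrix of nuclear norm at most $10t\sqrt r$ and a matrix of Frobenius norm at most $2\gamma^2t$. Taking the inner product with $Z_\perp$ gives
$$\|Z_\perp\|_F^2\le20\vartheta t\sqrt r+2\gamma^2t\|Z_\perp\|_F\le20\kappa^2t^2+\kappa t\|Z_\perp\|_F .$$
So $\|Z_\perp\|_F\le6\kappa t$. Adding (7) and using $1-\sqrt{1-\epsilon}\ge\epsilon/2$, we obtain
$$\|Z\|_F\le16\kappa t/\epsilon=t_{j+1}.$$

*The weights.* For a class with parameters $h$ and $\nu$, let $1/w$ be $(h+1)^2(\nu+2)^2$ times the number of label triples available for those parameters. The weights then sum to at most one.

By (4), $\log(1+4/\kappa)\le(1+\epsilon)W$. Also $N\le R_j+16r$ and $32Wr\le h$. The logarithm of the number of labels in (a) is therefore at most $2(1-2\epsilon)WR_j+h$.

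It remains to bound $\nu$. The coefficients outside $K$ have $\ell_2$ norm at most $t$. Those larger than $t_{j+m}$ number at most $\Delta_j$, and the others have $\ell_1$ norm at most $nt_{j+m}\le t/D$. Hence $\lambda_H^2\le4t^2(\Delta_j+D^{-2})$. Since $N/\kappa^2\le h+R_j/\kappa^2$,
$$\nu\le2^{10}(\Delta_j+D^{-2})\,\frac{2h+R_j/\kappa^2}{n}. \tag{8}$$
We have $\nu\log(4p+1)+2\log(\nu+2)\le5\nu\ell+2$. Once $n\ge5\cdot2^{11}/\kappa^2$, the term $D^{-2}$ in (8) contributes at most $h+R_j$ to $5\nu\ell$. Altogether,
$$\log\frac1w\le2(1-2\epsilon)WR_j+C_1(h+R_j)+O_\epsilon\Big(\frac{\ell\Delta_j}{n}(h+R_j)\Big), \tag{9}$$
where $C_1$ is absolute. Now use $h\le R_{j+1}+\ell r_j/\kappa^4$ and $C_1\le\epsilon W$ to obtain (5). □

### 3.3. Proof of Theorem 1

Start from $\mathcal S$, which has diameter at most $t_0$, and apply Lemma 6 repeatedly, multiplying the weights. This gives partitions $\mathcal P_j$ of $\mathcal S$ into cells of diameter at most $t_j$. The total weight at each level is at most one.

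*The weight of a cell.* Group the scales into blocks of length $m$. For $H\in\mathcal S$ and $b\ge1$, put
$$u_b=R_{bm},\qquad d_b=\tfrac1n\#\{i:\ t_{(b+1)m}<|\beta_i|\le t_{(b-1)m}\}.$$
Then $1\le u_1\le u_2\le\dots\le n$ and $\sum_bd_b\le2k/n\le1$. For $(a-1)m\le j<am$ we have $R_{j+1}\le u_a$ and $\Delta_j/n\le d_a$. Lemma 4 gives $\sum_{j<am}r_j\le10u_{a+1}$.

Summing (5), the cell $\mathcal C\in\mathcal P_{bm}$ containing $H$ satisfies
$$\log\frac1{w(\mathcal C)}\le2Wm\Big[(1-\epsilon)\sum_{a\le b}u_a+C_3u_{b+1}+C_3m\sum_{a\le b}d_au_{a+1}\Big], \tag{10}$$
where $C_3=11C_2$.

*The probability of a small response.* Let $\theta=Dt_{bm}$. Markov's inequality applied to $\exp(-\|Hg\|_2^2/\theta^2)$ gives
$$\mathbb P(\|Hg\|_2\le\theta)\le e\prod_i(1+s_i^2/\theta^2)^{-1}.$$
Note that $\theta\le t_{(b-1)m}/\sqrt n$. By Lemma 4, if $i\le u_a$ and $a\le b-2$, then
$$s_i/\theta\ge e^{Wm(b-1-a)}.$$
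Using the least such $a$ for each $i$ yields
$$\mathbb P(\|Hg\|_2\le Dt_{bm})\le\exp\Big(1-2Wm\sum_{a\le b-2}u_a\Big). \tag{11}$$

Define $F_0=0$ and
$$F_b=\sum_{a\le b}(\epsilon u_a-C_3md_au_{a+1}).$$
Call $b$ *good* for $H$ if $F_b\ge(C_3+3)u_{b+1}$. The two terms omitted from the sum in (11) total at most $2u_{b+1}$. So for good $b$, (10) and (11) imply
$$\mathbb P(\|Hg\|_2\le Dt_{bm})\le e^{1-2Wm}w(\mathcal C)\le eD^{-4}w(\mathcal C). \tag{12}$$

*Existence of a good block.* Let $B=\lceil(3C_3+8)m/\epsilon\rceil$, and suppose that no $b\le B$ is good for $H$. We use $1-v\le\log(1/v)$ for the ratios of consecutive $u_b$. Summation by parts gives
$$\sum_{b=1}^B\frac{F_b-F_{b-1}}{u_{b+1}}=\frac{F_B}{u_{B+1}}+\sum_{b<B}\frac{F_b}{u_{b+1}}\Big(1-\frac{u_{b+1}}{u_{b+2}}\Big)\le(C_3+3)(1+\log n).$$
On the other hand, the left side equals
$$\epsilon\sum_{b\le B}\frac{u_b}{u_{b+1}}-C_3m\sum_{b\le B}d_b\ \ge\ \epsilon(B-\log n)-C_3m .$$
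Together these give $\epsilon B\le(3C_3+7)m$, a contradiction. Every $H\in\mathcal S$ therefore has a good $b\le B$.

*The union bound.* For each $b\le B$, consider the cells of $\mathcal P_{bm}$ containing an operator for which $b$ is good. Choose one such operator from each of these cells. By (12), all the chosen operators satisfy $\|Hg\|_2>Dt_{bm}$, except with probability at most $eBD^{-4}\le1/(2n)$. By Markov's inequality, $\|g\|_2\le D-1$ except with probability at most $1/(2n)$.

Assume both events. Take any $H'\in\mathcal S$, a good $b\le B$ for it, and the operator $H$ chosen from its cell. Then
$$\|H'g\|_2\ge\|Hg\|_2-t_{bm}\|g\|_2>t_{bm}\ge2e^{-WBm}.$$
Since $WBm=O_\delta(\ell^2)$, this is the lower bound in (3). The upper bound follows from $\|H'g\|_2\le\|g\|_2$. □

## 4. EXAMPLES

In this section $X$ is the Gabor matrix over $\mathbb Z_2^d$, so $n=L=2^d$. Up to sign, the matrices $\sqrt nA_i$ are the $d$-fold tensor products of
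$$\mathsf I,\qquad \mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \mathsf J=\mathsf Z\mathsf X .$$

### 4.1. The order of the SNR loss

**Theorem 7.** *Fix a power of two $M\ge4$, and let $g\sim\mathcal{CN}(0,I_n)$. With probability tending to one as $d\to\infty$, there is a set $\Omega$ of $n/M$ columns for which every zero-forcing operator has*
$$\alpha_\Omega\le2^{-(1-o(1))d^2/(8M)}.$$
*The smallest singular value of these columns obeys the same bound.*

*Proof:* Let $f=d-\log_2M$. For each of the $J=2^{\binom f2}$ graphs $G$ on $f$ vertices, define the graph state [16]
$$\phi_G(v)=2^{-f/2}(-1)^{\sum_{\{a,b\}\in G}v_av_b},\qquad v\in\mathbb Z_2^f .$$
The projection $\phi_G\phi_G^T$ is the average of the $2^f$ elements of the group generated by the commuting matrices $\mathsf X_a\prod_{b\sim a}\mathsf Z_b$. Thus $H_G=M^{-1/2}\phi_G\phi_G^T\otimes I_M$ has Frobenius norm one and $n/M$ nonzero coefficients of equal modulus. Moreover,
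$$\|H_Gg\|_2\le\|\xi_G\|_2,\qquad \xi_G=(\phi_G^T\otimes I_M)g\sim\mathcal{CN}(0,I_M).$$

Let $\theta=J^{-1/(4M)}$, and let $T$ count the graphs with $\|\xi_G\|_2\le\theta$. Each graph is counted with probability between $e^{-\theta^2}\pi_0$ and $\pi_0$, where $\pi_0=\theta^{2M}/M!$. So $\mathbb ET=(1+o(1))J\pi_0\to\infty$.

For distinct graphs, the correlation $\rho=\phi_G^T\phi_{G'}$ satisfies $|\rho|\le1/2$, by the minimum distance of the second-order Reed–Muller code. Bounding the joint Gaussian density by its maximum, both graphs are counted with probability at most
$$\pi_0^2(1-\rho^2)^{-M}\le\pi_0^2(1+O_M(\rho^2)).$$
Two binary vectors have the same products $v_av_b$, $a<b$, only if they are equal or both have weight at most one. The average of $\rho^2$ over all pairs of graphs is therefore at most $2^{-f}+(f+1)^24^{-f}=o(1)$. Hence $\mathbb ET^2\le(1+o(1))(\mathbb ET)^2$, and $T>0$ with probability tending to one.

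Let $\beta$ be the coefficient vector of a counted $H_G$, and let $\Omega$ be its support. Then $\|X\beta\|_2\le\theta$. Zero-forcing gives $y_i^HX\beta=\beta_iy_i^Hx_i$, so $|y_i^Hx_i|\le\sqrt n\,\theta$. Finally, $\|x_i\|_2=\|g\|_2/\sqrt n$ tends to one in probability. □

For this family, Corollary 2 and Theorem 7 show that the worst-case loss over sets of $n/M$ cells is $\Theta_M(\log^2n)$ dB.

### 4.2. The size of the prior set

The next example uses the classical identity behind the octonionic Hopf map [17].

**Theorem 8.** *For $d\ge4$ there is a set of $9n/16+1$ columns that is linearly dependent for every $g\in\mathbb C^n$.*

*Proof:* Let $E_1,\dots,E_7$ be the $8\times8$ tensor products
$$\mathsf{JIX},\quad \mathsf{JIZ},\quad \mathsf{IXJ},\quad \mathsf{IZJ},\quad \mathsf{XJI},\quad \mathsf{ZJI},\quad \mathsf{JJJ}.$$
They are real, orthogonal, antisymmetric and pairwise anticommuting. So for $b\in\mathbb R^8$, the eight vectors $b,E_1b,\dots,E_7b$ are orthogonal and have equal length.

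Define the symmetric matrices $\Gamma_i=\mathsf J\otimes E_i$ for $i\le7$, $\Gamma_8=\mathsf X\otimes I_8$ and $\Gamma_9=\mathsf Z\otimes I_8$. For $v=(a,b)\in\mathbb R^{16}$,
$$\sum_{i=1}^9(v^T\Gamma_iv)^2=4\|a\|_2^2\|b\|_2^2+(\|a\|_2^2-\|b\|_2^2)^2=(v^Tv)^2 .$$
Taking gradients gives
$$\sum_{i=1}^9(v^T\Gamma_iv)\,\Gamma_iv=(v^Tv)\,v .$$
This polynomial identity extends to $v\in\mathbb C^{16}$. The ten vectors $v,\Gamma_1v,\dots,\Gamma_9v$ are thus dependent when $v^Tv\ne0$, and by continuity for all $v$.

Tensor each of $I_{16},\Gamma_1,\dots,\Gamma_9$ with every $(d-4)$-fold tensor product of $\mathsf I$ and $\mathsf Z$. This gives $10n/16$ distinct time-frequency shifts. After reordering coordinates, their span consists of block diagonal matrices with $n/16$ blocks, each in the span of $I_{16},\Gamma_1,\dots,\Gamma_9$. The corresponding columns have rank at most $9n/16$ for every $g$. Any $9n/16+1$ of them are dependent. □

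## 5. CONCLUSIONS

A single complex Gaussian waveform allows complete interference removal on every prior set of at most $(1/2-\delta)n$ cells, for any flat family with $n$ large. With high probability the SNR loss is $O_\delta(\log^2(nL))$ dB, and all prior knowledge can be placed in the oblique operator. Over the class of flat families, this order of loss is optimal for Gaussian waveforms, and the largest possible fraction lies between $1/2$ and $9/16$.

The result has limits. The constant $C$ is large, so the bound describes scaling and is not a design rule. The fit in Corollary 2(ii) is not known to be efficiently computable when many targets lie outside the prior set. Both examples use $\mathbb Z_2^d$, and cyclic groups may behave better. For them, independence holds up to $n$ columns [3, 4], while Theorem 1 says nothing beyond $n/2$. Nor does it decide whether their smallest singular values are only polynomially small.
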